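# Necessary and sufficient conditions for approximate confidence distribution computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate confidence distribution computing (ACDC) runs a likelihood-free rejection sampler from a data-dependent proposal. Thornton, Li and Xie showed that its regression-adjusted output is asymptotically a confidence distribution. They assumed fixed dimensions, a summary statistic with a nearly normal density, a smooth and diffuse proposal, and exactly known regression coefficients. We give necessary and sufficient conditions for the algorithm as it is actually run. Under moment and local shift assumptions, the output matches the sampling law of the best linear estimator if and only if three numbers tend to zero. Two depend only on the mean and covariance of the accepted parameters. The third is the number of summaries divided by the number of accepted draws. The limit law need not be normal, the summary and the proposal may be discrete, and the dimensions may grow. At small tolerances we obtain a different criterion, local flatness of the proposal. Finally, we show that rescaling the regression slope restores validity for proposals as concentrated as the likelihood, which the existing theory excludes.

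## 1 Introduction

### 1.1 Approximate confidence distribution computing

ACDC was introduced by Thornton, Li and Xie [17] for frequentist inference in models that can be simulated but have no usable likelihood. It draws parameters from a proposal built from the observed data and never reweights them. The data are therefore used twice, and the basic question is when this does no harm.

Let the data come from a model with parameter $\theta_0\in\mathcal P\subset\mathbb R^p$. Let $S_n\in\mathbb R^d$, $d\ge p$, be a summary statistic with observed value $s_{\rm obs}$. Let $r_n$ be a data-dependent measure on $\mathcal P$, $K$ a kernel with $0\le K\le K(0)=1$, and $\varepsilon_n\in(0,\infty]$ a tolerance. The choice $\varepsilon_n=\infty$ accepts every draw.

---

**Algorithm 1: regression-adjusted ACDC**

1. Draw $\theta\sim r_n$, simulate a data set at $\theta$, and compute its summary $S$.
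2. Accept $(\theta,S)$ with probability $K\{(S-s_{\rm obs})/\varepsilon_n\}$. Repeat until $m=m_n$ pairs $(\theta_i,S_i)$ are accepted.
3. Regress $\theta_i$ on $S_i$ by least squares with an intercept. With $\hat\beta$ the slope, return $\theta_i^*=\theta_i-\hat\beta(S_i-s_{\rm obs})$.

---

Given the data, the accepted pairs are independent with law
$$
{\rm pr}^*(d\theta,ds)\propto r_n(d\theta)\,{\rm pr}_\theta(S_n\in ds)\,K\{(s-s_{\rm obs})/\varepsilon_n\}.
$$
An improper $r_n$ is allowed if this can be normalized. The aim is a *confidence distribution* (CD), that is, a data-dependent distribution whose quantiles are confidence limits at every level [18].

The large sample results of [17, Theorems 2 and 3] assume that $p$ and $d$ are fixed. The density of $a_n\{S_n-s(\theta)\}$ must approach a normal density at a polynomial rate, with exponential-type tails. The proposal must have a smooth density of width $1/\tau_n$, where $\tau_n=o(a_n)$. The output is then an asymptotic CD if $\varepsilon_n=o(a_n^{-1})$, or if $\varepsilon_n=o(a_n^{-3/5})$ and the population regression slope is used.

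We strengthen this in three ways.

* **An exact criterion (Theorem 3).** Under moment and local shift conditions, we characterize the proposals and the Monte Carlo sizes for which the output matches the sampling law. No normal limit is needed, $S_n$ and $r_n$ need no densities, and $p$ and $d$ may grow. For sample averages with a root-$n$ pilot estimator, the range $p^2d=o(n)$ is covered (Corollary 1).
* **A characterization at each tolerance in fixed dimension (Theorem 4).** If $a_n\varepsilon_n\to\infty$, only the width of $r_n$ matters, and $\tau_n=o(a_n)$ is necessary as well as sufficient. If $a_n\varepsilon_n$ has a finite limit, then for a normal limit law and a Gaussian kernel the exact condition is local flatness of $r_n$.
* **Removal of the requirement $\tau_n=o(a_n)$ (Theorem 5).** Dividing the slope by the $R^2$ matrix of the regression makes proposals of width $1/a_n$ valid, without importance weights.

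### 1.2 Related work on approximate Bayesian computing (ABC)

With a fixed prior in place of $r_n$, Algorithm 1 is the ABC method of Beaumont, Zhang and Balding [1]. Its large sample theory is due to Li and Fearnhead [12], whose arguments are extended in [17]. They also discuss the estimated slope in fixed dimension. Unadjusted ABC is studied in [9].

The closest work without normality is that of Lawless, Robert, Rousseau and Ryder [11]. For a fixed prior and fixed dimensions, they expand an oracle-adjusted draw with remainder $O_p(\varepsilon_n^2)$. The scale $a_n^{-1/2}$ in our Condition 4 is already visible in their expansion. Simulation budgets for neural posterior approximations are studied in [8]. Other methods obtain coverage by inverting simulated tests [6, 16], and so do not address the output of Algorithm 1.

Several ideas below are borrowed. Nott et al. [13] identified regression adjustment with Bayes linear updating, which explains the shrinkage matrix $\Delta$ of Section 2. The loss of residual variance with many regressors is familiar from the bootstrap [2], and leave-one-out analysis is standard in high-dimensional regression [7]. The rescaling in Theorem 5 is the passage from inverse to classical calibration [10, 4]. Papamakarios and Murray [15] remove a Gaussian proposal analytically in a related way. To our knowledge, the characterizations in Theorems 3 and 4 and the guarantee in Theorem 5 are new.

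### 1.3 Notation and outline of topics

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\Rightarrow$ for weak convergence. Convergence in the Wasserstein distance $W_2$ means weak convergence together with convergence of second moments. Moments under ${\rm pr}^*$ carry a star, and moments under the sampling law carry the subscript $0$. Limits in probability refer to the data and the simulation jointly. Dependence on $n$ is often suppressed.

Section 2 defines the matching property and gives two finite sample bounds. Section 3 contains the main results, Section 4 has three examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Frequentist guarantees

### 2.1 General conditions

Let $s_0=E_0S_n$ and let $\Sigma={\rm cov}_0(S_n)$ be nonsingular. Let $J$ be a nonrandom $d\times p$ matrix of rank $p$; in applications it is the Jacobian of the mean summary. Put
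$$
\mathcal I=J^\top\Sigma^{-1}J,\qquad \tilde\theta=\theta_0+\mathcal I^{-1}J^\top\Sigma^{-1}(s_{\rm obs}-s_0).
$$
Thus $\tilde\theta$ is the oracle generalized least squares estimator. To first order it is the centre of the CD in [17].

The parameter of interest is $\psi=\Lambda\theta\in\mathbb R^k$, with $k$ fixed and $\Lambda$ nonrandom. When $p$ is fixed, $\psi$ may be the whole parameter. We choose units so that $\Lambda\mathcal I^{-1}\Lambda^\top=I_k$. The algorithm is equivariant and does not need to know these units. Write $\psi_0,\tilde\psi,\psi_i^*$ for the images of $\theta_0,\tilde\theta,\theta_i^*$, and let $T_0=\tilde\psi-\psi_0$.

Suppose $T_0\Rightarrow G$, where $G$ is absolutely continuous with mean zero and covariance $I_k$. We say that the output **matches** if
$$
W_2(\hat G_n,G)\to0\ \text{ in probability},\qquad \hat G_n=\frac1m\sum_{i=1}^m\delta_{\tilde\psi-\psi_i^*}.
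$$
This is the conclusion of [17, Theorem 3], restated for a finite sample of draws and a general $G$.

**Lemma 1.** *Suppose the output matches, and let $\bar\psi^*$ be its mean. Then $\bar\psi^*=\tilde\psi+o_p(1)$. If $k=1$, the empirical distribution function of the $\psi_i^*$, evaluated at $\psi_0$, is asymptotically uniform on $(0,1)$. For any $k$, the smallest sample Mahalanobis ellipsoid about $\bar\psi^*$ containing at least a fraction $1-\alpha$ of the draws has coverage tending to $1-\alpha$.*

To describe an accepted pair, put $L=\Sigma^{-1/2}J\mathcal I^{-1/2}$ and $U=\Lambda\mathcal I^{-1/2}$, so that $L^\top L=I_p$ and $UU^\top=I_k$. Define
$$
h=\mathcal I^{1/2}(\theta-\tilde\theta),\qquad \zeta=\Sigma^{-1/2}\{S-s_0-J(\theta-\theta_0)\},\qquad T=UL^\top\zeta .
$$
Here $h$ is the parameter measured in standard errors, $\zeta$ is the simulation noise, and $T$ is the error of the oracle estimator on the simulated data. The observed noise is $\zeta_0=\Sigma^{-1/2}(s_{\rm obs}-s_0)$, and $T_0=UL^\top\zeta_0$.

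The proposal enters through $\mu=E^*h$, $V={\rm cov}^*(h)$ and $\Delta=(I+V)^{-1}$. We define its **shrinkage** and its **pull** by
$$
\rho_n={\rm tr}(U\Delta U^\top),\qquad b_n=U\Delta\mu .
$$

Three further numbers measure regularity.

* Let $y$ be the pair $(\theta,S)$, centred and standardized to identity covariance under ${\rm pr}^*$ (within the range of its covariance, if that is singular). Let $\kappa_n\ge1$ be the least constant with ${\rm var}^*(y^\top By)\le\kappa_n\|B\|_F^2$ for all symmetric $B$. In fixed dimension this is a bound on kurtosis.
* Let $H_n=1+(s_{\rm obs}-E^*S)^\top{\rm cov}^*(S)^{-1}(s_{\rm obs}-E^*S)$ be the leverage of the observed summary. The average leverage of an accepted summary is $d+1$.
* Let $\bar\zeta$ be the best affine predictor of $\zeta$ from $\theta$ under ${\rm pr}^*$, and put
$$
\eta_n=\max\big\{\|E^*\zeta\zeta^\top-I\|,\ \|E^*\bar\zeta\bar\zeta^\top\|^{1/2}\big\}.
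$$
In a linear shift model with $\varepsilon_n=\infty$, we have $\eta_n=0$ whatever the location, width or shape of $r_n$.

### 2.2 Finite sample size case

Let $\psi^\circ$ be the *ideal* adjusted draw, obtained by replacing $\hat\beta$ with the population slope under ${\rm pr}^*$. This is the object studied in [17]. Put $\sigma^2={\rm tr}\,{\rm cov}^*(\psi^\circ)$. The first result compares the actual and ideal draws, for any proposal and any tolerance.

**Theorem 1.** *Suppose ${\rm cov}^*(S)$ is nonsingular and $\kappa_n\le\kappa$. There is a constant $C$, depending only on $\kappa$, with the following properties.*

*(a) If $m\ge Cd$, there is an event $\mathcal E$ with ${\rm pr}^*(\mathcal E^c)\le2e^{-m/C}$ such that*
$$
E^*\Big[1_{\mathcal E}\,\frac1m\sum_i|\psi_i^*-\psi_i^\circ|^2\Big]\le C\sigma^2\,\frac{d+H_n}{m}.
$$

*(b) For every $m$,*
$$
E^*\Big[\frac1m\sum_i|\psi_i^*-\bar\psi^*|^2\Big]\le\sigma^2\Big\{1-\frac{\min(d+1,m)}{3m}+\frac C{\sqrt m}\Big\}.
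$$

The regression is not assumed to be correctly specified, and its design depends on the point $s_{\rm obs}$ at which it is evaluated. A bound through the norm of the slope error would give $dH_n/m$ in (a), and would require $m\gg d^2$. Getting the sum $d+H_n$ is what makes (a) and (b) meet at $m\gg d$.

The second result isolates the effect of the proposal.

**Theorem 2.** *If $\eta_n\le1/8$, then ${\rm cov}^*(S)$ is nonsingular and*
$$
\psi^\circ-\tilde\psi=-T+U\Delta(h+L^\top\zeta)+e,\qquad E^*|e|^2\le Ck\eta_n^2H_n. \tag{1}
$$
*Moreover,*
$$
E^*|U\Delta(h+L^\top\zeta)-b_n|^2\le\tfrac32\rho_n,\qquad |\sigma^2-(k-\rho_n)|\le Ck\eta_n, \tag{2}
$$
$$
H_n\le2(1+|\zeta_0|^2+\mu^\top\Delta\mu). \tag{3}
$$
*The constant $C$ is absolute.*

## 3 Large sample theory

### 3.1 A matching theorem for ACDC

In this subsection $p$, $d$, $\theta_0$ and the model may all change with $n$.

**Condition 1.** $\kappa_n=O_p(1)$ and $H_n=O_p(d)$.

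**Condition 2.** $\sqrt d\,\eta_n\to0$ in probability. For some absolutely continuous law $G$, we have $T_0\Rightarrow G$, and the law of $T$ under ${\rm pr}^*$ converges weakly to $G$ in probability.

Condition 1 bounds fourth moments and keeps $s_{\rm obs}$ from being an outlier among the accepted summaries. Condition 2 says that the accepted noise resembles the noise at $\theta_0$. Neither condition makes $r_n$ diffuse or restricts how it uses the data. We verify both from assumptions on the model in Corollary 1 and Theorem 4.

**Theorem 3.** *Under Conditions 1 and 2, $G$ has mean zero and covariance $I_k$. The output of Algorithm 1 matches if and only if*
$$
\rho_n\to0\ \text{ and }\ b_n\to0\ \text{ in probability},\qquad\text{and}\qquad d/m\to0 .
$$

As a first application, let $S_n=n^{-1}\sum_jg(X_j)$ for independent, identically distributed $X_j$. Put $s(\theta)=E_\theta g(X_1)$ and $A(\theta)={\rm cov}_\theta\,g(X_1)$. Suppose the following hold on a ball of fixed radius about $\theta_0$, with $M$ free of $n$:

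* $E_\theta[v^\top\{g(X_1)-s(\theta)\}]^4\le M$ for all unit vectors $v$;
* $A(\theta_0)\succeq I/M$ and $\|A(\theta)-A(\theta_0)\|\le M|\theta-\theta_0|$;
* $|s(\theta)-s(\theta_0)-J(\theta-\theta_0)|\le M|\theta-\theta_0|^2$, and the singular values of $J$ lie in $[1/M,M]$.

**Corollary 1.** *In this setting, let $w_n\ge1$ satisfy $w_n^4p^2d=o(n)$. Let $\check\theta$ be any estimator, computed from the same data, with $E_0\{v^\top(\check\theta-\theta_0)\}^2\le Mw_n^2/n$ for all unit vectors $v$. Let $r_n$ be the law of $\check\theta+w_nn^{-1/2}\Xi$, where $\Xi$ is uniform on $\{-1,1\}^p$, and let $\varepsilon_n=\infty$. Then Conditions 1 and 2 hold with $G=N(0,I_k)$. The output matches if and only if $w_n\to\infty$ and $d/m\to0$.*

Here $m$ is the total number of simulator calls. For fixed $p$, one may use $o(n)$ summaries, discrete or continuous, and any number of calls of larger order than $d$.

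### 3.2 Fixed dimension

Now let $p$, $d$ and $\theta_0$ be fixed, take $\Lambda=\mathcal I^{1/2}$, and write $Z_n=a_n\{S_n-s(\theta)\}$ with $a_n\to\infty$. Fix $q\ge0$.

**Condition 3.**

(i) On $\mathcal P$, $|s(\theta)-s(\theta_0)|\ge|\theta-\theta_0|/M$ and $|s(\theta)-s(\theta_0)-J(\theta-\theta_0)|\le M|\theta-\theta_0|^2$.

(ii) $\sup_{n,\theta}E_\theta|Z_n|^{q+4}<\infty$.

(iii) Under every sequence $\theta_n\to\theta_0$, $Z_n\Rightarrow Z$. The covariance $A$ of $Z$ is nonsingular, and $J^\top A^{-1}Z$ has a density.

(iv) $K$ is continuous and decays faster than every power.

**Condition 4.** Let $\bar\varepsilon_n=\max(\varepsilon_n,1/a_n)$. There is a nonrandom scale $0<\ell_n\le\bar\varepsilon_n$ with $a_n\ell_n^2\to0$ for which the following holds. Put $\lambda_n=\ell_n/\bar\varepsilon_n$. Some positive, possibly data-dependent, multiple $\nu_n$ of the image of $r_n$ under $t=(\theta-\theta_0)/\ell_n$ satisfies
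$$
\int\frac{(1+|t|)^8}{(1+\lambda_n|t|)^q}\,\nu_n(dt)=O_p(1),\qquad
\Big\|\Big\{\int\binom1t\binom1t^{\!\top}K(\lambda_nJt)\,\nu_n(dt)\Big\}^{-1}\Big\|=O_p(1).
$$

In words, the accepted parameters spread over a region of size $\ell_n$ near $\theta_0$ and do not collapse onto a hyperplane. We call $r_n$ **locally flat** if, for every continuous $\varphi$ of compact support,
$$
\frac{\int\varphi\{a_n(\theta-\theta_0)\}\,r_n(d\theta)}{\int e^{-a_n^2|\theta-\theta_0|^2}\,r_n(d\theta)}\to\pi^{-p/2}\int\varphi(t)\,dt\quad\text{in probability}.
$$

**Theorem 4.** *Assume Conditions 3 and 4.*

*(a) Let $a_n\varepsilon_n\to\infty$. Then Conditions 1 and 2 hold. The output matches if and only if $a_n\ell_n\to\infty$ and $m\to\infty$.*

*(b) Let $a_n\varepsilon_n\to c<\infty$, $\ell_n=1/a_n$ and $m\to\infty$, and let $Z$ be normal with density $f$. If $c=0$, assume also that $Z_n$ has densities $f_{n,\theta}(z)\le M(1+|z|)^{-q}$, with $f_{n,\theta_n}\to f$ locally uniformly whenever $\theta_n\to\theta_0$. Then local flatness of $r_n$ is sufficient for matching. It is also necessary if $c=0$ or $K$ is Gaussian. When $c=0$, the same is true without the regression step.*

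To compare with [17], suppose that $\tau_n^{-p}r_n$ is bounded on $\mathcal P$, bounded below at $\theta_0$, and has gradient $O_p(\tau_n)$, with $\tau_n=o(a_n)$. Take $\ell_n=\min(\varepsilon_n,1/\tau_n)$ in (a), and give $\nu_n$ the density $\tau_n^{-p}r_n(\theta_0+\ell_nt)$. This density is bounded below near zero, which gives the second bound in Condition 4. The first bound holds with $q>p+8$ when $\tau_n\varepsilon_n=O(1)$. Otherwise it holds if $\tau_n(\theta-\theta_0)$ has a bounded eighth moment under $r_n$. Such proposals are locally flat.

For these proposals, the restriction $\varepsilon_n=o(a_n^{-3/5})$ is therefore replaced by $\min(\varepsilon_n,1/\tau_n)=o(a_n^{-1/2})$. Part (a) also dispenses with normality. Section 4.3 shows that part (b) cannot do so when $c>0$.

### 3.3 Designing $r_n$

Theorem 4(a) shows that a proposal of width $1/a_n$ does not match. The defect can be removed using only the accepted draws. Let $\hat V$ and $\hat\Omega$ be the sample covariance matrices of the $\theta_i$ and the $\theta_i^*$, and define
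$$
\hat R=I-\hat\Omega\hat V^{-1},\qquad \theta_i^{**}=\theta_i-\hat R^{-1}\hat\beta(S_i-s_{\rm obs}).
$$
For $p=1$, $\hat R$ is the usual $R^2$ of the regression.

**Theorem 5.** *Let $p$ be fixed and $\Lambda=\mathcal I^{1/2}$. Assume Conditions 1 and 2, $d/m\to0$, $\|V^{-1}\|=O_p(1)$ and $\mu^\top\Delta\mu=O_p(1)$. Then the draws $\theta_i^{**}$ match, whether or not $\rho_n$ and $b_n$ tend to zero. In the setting of Theorem 4(a), this holds whenever $\liminf a_n\ell_n>0$ and $m\to\infty$.*

These results simplify the minibatch scheme of [17]. Take independent, identically distributed data with $a_n=\sqrt n$, and assume Condition 3 with $q=0$. Compute an estimator on each of $p+1$ disjoint batches of size $n_1$, and suppose that $\sqrt{n_1}$ times its error has an absolutely continuous limit law. Let $r_n$ be uniform on these $p+1$ points, with no smoothing, and accept every draw.

The rescaled points are tight, and their limits are almost surely affinely independent. Hence Condition 4 holds with $\ell_n=n_1^{-1/2}$, provided $n_1/\sqrt n\to\infty$. With $m\to\infty$, Algorithm 1 then matches exactly when $n_1/n\to0$. The rescaled draws match even when the batches partition the data.

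## 4 Examples

### 4.1 Double use of the data for a normal mean

Let $S_n$ be the mean of $n$ observations from $N(\theta,1)$. Take $r_n=N(s_{\rm obs},w^2/n)$ and $\varepsilon_n=\infty$. Then $\eta_n=b_n=0$ and $\rho_n=1/(1+w^2)$, and the ideal draws have law $N\{s_{\rm obs},(1-\rho_n)/n\}$. For $w=1$, a nominal 95% interval has coverage $2\Phi(1.96/\sqrt2)-1\approx0.83$. By Theorem 5, the rescaled draws restore the limiting coverage to $0.95$.

### 4.2 The endpoint of a uniform distribution

Let $S_n$ be the maximum of $n$ observations from $U(0,\theta)$, with $\theta_0$ interior to a compact interval $\mathcal P\subset(0,\infty)$. Then $a_n=n$, and $G$ is the law of $1-X$ for a standard exponential $X$. By Theorem 4(a), ACDC gives an asymptotic CD from the two-point proposal $s_{\rm obs}\pm n^{-3/4}$, with $\varepsilon_n=\infty$ and $m\to\infty$.

For an asymmetric $G$, the quantiles of the output must be used directly, as in Lemma 1. The regions in [17, Theorem 3] reflect the output about its mean, which is harmless under normality. Here the reflected equal-tailed 95% interval would have limiting coverage $1-e^{-2}/0.975\approx0.86$.

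### 4.3 Failure at an intermediate tolerance

Let $\xi\sim N(0,1)$, and let $\chi$ indicate that $|\xi|$ exceeds its upper $\delta$ quantile. Take
$$
S_n=(\theta+\xi/a_n,\ \chi/a_n),\qquad r_n\propto1,\qquad K(v)=e^{-|v|^2/2},\qquad \varepsilon_n=c/a_n .
$$
Conditions 3 and 4 hold and $r_n$ is flat, but $Z=(\xi,\chi)$ is not normal. Let $(\xi_0,\chi_0)$ be the observed values, put $\gamma=e^{-1/(2c^2)}$, and choose $0<\delta\le\alpha\gamma$.

Under ${\rm pr}^*$, the first summary is independent of $\xi$, and the law of $\xi$ is reweighted by $\gamma$ on $\{\chi\ne\chi_0\}$. By symmetry $\xi$ is uncorrelated with $\chi$, so the ideal draw is $\theta_0+(\xi_0-\xi)/a_n$. Its central $1-\alpha$ interval covers $\theta_0$ exactly when ${\rm pr}^*(|\xi|>|\xi_0|)\ge\alpha$.

If $\chi_0=1$, this probability is less than $\delta/\gamma\le\alpha$, so the interval misses. If $\chi_0=0$, the interval covers exactly when $F(|\xi_0|)\le(1-\alpha)(1-\delta+\delta\gamma)$, where $F$ is the distribution function of $|\xi|$. This threshold is below $1-\delta$. The coverage is therefore
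$$
(1-\alpha)(1-\delta+\delta\gamma)<1-\alpha
$$
for every $n$. The same model and proposal match at the larger tolerances of Theorem 4(a).

## 5 Discussion

At the wide tolerances that keep ACDC cheap, the effect of using the data twice is determined by two moments of the accepted parameters. For a fixed number of parameters it can be removed by rescaling the slope. At narrow tolerances, the local shape of the proposal matters.

The results have four limitations.

1. Necessity refers to matching, the property through which [17] obtains coverage. A proposal carrying information beyond $S_n$ may give valid intervals without matching.
2. Our convergence is in $W_2$, since a finite sample cannot approach $G$ in total variation. We do not strengthen the total variation statement of [17] for the ideal law.
3. Theorem 4 uses a continuous kernel, the bounds in Condition 3(i) and, in some regimes, a moment bound on $r_n$. These are not listed in [17].
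4. We do not claim that the range $p^2d=o(n)$ is sharp, and we do not treat summaries without fourth moments.

## Appendix

### A. Lemma 1

*Proof.* Convergence in $W_2$ implies that the mean of $\hat G_n$ tends to $0$ and its covariance to $I_k$. This gives $\bar\psi^*=\tilde\psi+o_p(1)$.

For $k=1$, weak convergence to a continuous law is uniform over half-lines. The fraction of draws with $\psi_i^*\le\psi_0$ is therefore $\hat G_n[T_0,\infty)=G[T_0,\infty)+o_p(1)$, which is asymptotically uniform.

For general $k$, let $\hat F$ be the empirical distribution function of the squared Mahalanobis distances. It converges uniformly, in probability, to the continuous distribution function $F$ of the squared norm under $G$. The squared distance of $\psi_0$ is $x=|T_0|^2+o_p(1)$. The ellipsoid covers $\psi_0$ exactly when $\hat F(x-)<1-\alpha$, and $\hat F(x-)=F(|T_0|^2)+o_p(1)$ is asymptotically uniform. ∎

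### B. Theorem 1

*Proof.* We condition on the data and drop the star from expectations. It suffices to treat one coordinate of $\psi$ and sum, since the event $\mathcal E$ will depend only on the summaries.

*Preliminaries.* Let $x=(1,{\rm cov}(S)^{-1/2}(S-ES))\in\mathbb R^D$, where $D=d+1$, and let $x_0$ be its value at $s_{\rm obs}$. Then $Exx^\top=I$ and $|x_0|^2=H_n$. Let $u$ be the population residual of $\psi$ on $x$, so that $Exu=0$. By scaling, assume $Eu^2=1$. If $\hat g$ is the least squares coefficient of the $u_i$ on the $x_i$, then
$$
\psi_i^*-\psi_i^\circ=\hat g^\top(x_0-x_i). \tag{4}
$$

Taking $B=vv^\top$ in the definition of $\kappa_n$ gives $E(v^\top y)^4\le\kappa+1$ for unit $v$. Also $x=(1,Oy)$ for a matrix $O$ with orthonormal rows. Hence, for every real affine function $l$ of $(\theta,S)$ and every symmetric $B$,
$$
(El^4)^{1/4}\le C(El^2)^{1/2},\qquad {\rm var}(x^\top Bx)\le C\|B\|_F^2. \tag{5}
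$$

For $\delta>0$ define
$$
\hat M=\frac1m\sum_ix_ix_i^\top,\qquad M=\hat M+\delta I,\qquad \bar z=\frac1m\sum_ix_iu_i,\qquad g=M^{-1}\bar z .
$$
Let $M_-$ and $g_-$ be the same quantities with the first pair omitted and the divisor $m$ retained. Put $\omega=x_1^\top M_-^{-1}x_1/m$ and $\bar\omega={\rm tr}(M_-^{-1})/m$. The Sherman–Morrison formula gives
$$
M^{-1}x_1=\frac{M_-^{-1}x_1}{1+\omega},\qquad
g-g_-=\frac{M_-^{-1}x_1(u_1-x_1^\top g_-)}{m(1+\omega)},\qquad
u_1-x_1^\top g=\frac{u_1-x_1^\top g_-}{1+\omega}. \tag{6}
$$
Write $E_1$ for expectation over the first pair only. Then $E_1\omega=\bar\omega$, and (5) gives
$$
E_1\Big(\frac1{1+\omega}-\frac1{1+\bar\omega}\Big)^2\le E_1(\omega-\bar\omega)^2\le\frac{CD\|M_-^{-1}\|^2}{m^2}. \tag{7}
$$
By the Cauchy–Schwarz inequality, $g^\top Mg\le m^{-1}\sum_iu_i^2$, and likewise for $g_-$ and $M_-$.

*Part (a).* We use a theorem of Oliveira [14, Theorem 3.1 of the arXiv version]. If $Exx^\top=I_D$ and $E(v^\top x)^4\le\mathsf h^2$ for all unit $v$, then with probability at least $1-2e^{-t}$,
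$$
\lambda_{\min}(\hat M)\ge1-c_0\mathsf h\sqrt{(D+2t)/m},
$$
where $c_0$ is absolute. For $m\ge Cd$, the event $\mathcal E=\{\hat M\succeq I/2\}$ thus has probability at least $1-2e^{-m/C}$, and so does $\{M_-\succeq I/4\}$.

Take $\delta=1/m$. Then $\|M_-^{-1}\|\le m$ always, so $E\|M_-^{-1}\|^6\le C$. Since $|g_-|^2\le\|M_-^{-1}\|\,m^{-1}\sum_iu_i^2$ and $Eu^4\le C$, it follows that
$$
E\{\|M_-^{-1}\|^2(1+|g_-|^2)\}\le C .
$$

The Efron–Stein inequality [3, Theorem 3.1] bounds the variance of a function of independent variables by $\sum_i$ of its mean squared distance from any function not involving the $i$th variable. With (5) and (6), it gives
$$
{\rm var}(x_0^\top g)\le\frac1mE\{(x_0^\top M_-^{-1}x_1)^2(u_1-x_1^\top g_-)^2\}\le\frac{C|x_0|^2}m .
$$
For the mean, symmetry gives $Eg=E(M^{-1}x_1u_1)$. Since $E_1x_1u_1=0$,
$$
E\,x_0^\top g=E\Big[x_0^\top M_-^{-1}x_1u_1\Big(\frac1{1+\omega}-\frac1{1+\bar\omega}\Big)\Big].
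$$
By Hölder's inequality with exponents $4,4,2$, together with (5) and (7), this is at most $C|x_0|\sqrt D/m$ in absolute value. As $D\le m$, we obtain $E(x_0^\top g)^2\le CH_n/m$.

On $\mathcal E$, $\hat g-g=\delta\hat M^{-1}g$ and $|g|^2\le2m^{-1}\sum_iu_i^2$. Hence $E\{1_{\mathcal E}(x_0^\top\hat g)^2\}\le CH_n/m$. Also on $\mathcal E$,
$$
\frac1m\sum_i(x_i^\top\hat g)^2=\bar z^\top\hat M^{-1}\bar z\le2|\bar z|^2,
$$
and $E|\bar z|^2=E(|x|^2u^2)/m\le CD/m$. Now (4) proves (a).

*Part (b).* Keep only the first $D'=\min(D,m)$ coordinates of $x$, and take $\delta=1$. Relations (5)–(7) hold with $D'$ in place of $D$, and now $\|M_-^{-1}\|\le1$ and $E|g_-|^2\le1$.

The sample variance of the $\psi_i^*$ is the minimal residual mean square in the full regression. It is therefore at most
$$
\frac1m\sum_i(u_i-x_i^\top g)^2+|g|^2=\frac1m\sum_iu_i(u_i-x_i^\top g).
$$
By (5)–(7), the expectation of the right side is
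$$
E\,\frac{u_1(u_1-x_1^\top g_-)}{1+\omega}\le E\,\frac1{1+\bar\omega}+\frac{C\sqrt{D'}}m .
$$
We have ${\rm tr}(M_-^{-1})\ge D'^2/{\rm tr}\,M_-$ and $E\,{\rm tr}\,M_-\le2D'$. Jensen's inequality then gives
$$
E\frac1{1+\bar\omega}\le E\frac{m\,{\rm tr}\,M_-}{m\,{\rm tr}\,M_-+D'^2}\le\frac{2m}{2m+D'}\le1-\frac{D'}{3m}.
$$
This proves (b). ∎

### C. Theorem 2

*Proof.* It suffices to treat one row of $U$, so let $k=1$. Put
$$
Y=\Sigma^{-1/2}\{S-s_0-J(\tilde\theta-\theta_0)\}=Lh+\zeta .
$$
Its value at $s_{\rm obs}$ is $Y_0=(I-LL^\top)\zeta_0$, so $L^\top Y_0=0$. Let $\Gamma=I+LVL^\top$, whose inverse is $I-LL^\top+L\Delta L^\top$. We use the regressors $z=(1,\Gamma^{-1/2}(Y-L\mu))$. Their value $z_0$ at $s_{\rm obs}$ satisfies
$$
|z_0|^2=1+|Y_0|^2+\mu^\top\Delta\mu .
$$

Write $z=(1,a+\Gamma^{-1/2}\zeta)$, where $a=\Gamma^{-1/2}L(h-\mu)$. Then $E^*a=0$ and $E^*aa^\top=I-\Gamma^{-1}\preceq I$. Since $a$ is affine in $\theta$, we have $\|E^*a\zeta^\top\|=\|E^*a\bar\zeta^\top\|\le\eta_n$. Likewise $|E^*\zeta|\le\eta_n$. Consequently
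$$
\|E^*zz^\top-I\|\le4\eta_n\le\tfrac12,\qquad |E^*zT-\gamma_0|\le3\eta_n,\qquad\text{where }\ \gamma_0=(0,\Gamma^{-1/2}LU^\top).
$$
In particular ${\rm cov}^*(S)$ is nonsingular. Since $H_n=z_0^\top(E^*zz^\top)^{-1}z_0$, we get $\frac23|z_0|^2\le H_n\le2|z_0|^2$, which proves (3).

Next, $|\gamma_0|^2=U\Delta U^\top=\rho_n\le1$. The population coefficient $\gamma=(E^*zz^\top)^{-1}E^*zT$ therefore satisfies $|\gamma-\gamma_0|\le2(3\eta_n+4\eta_n)=14\eta_n$.

Now $\psi-\tilde\psi=UL^\top Y-T$. The first term is affine in $S$ and vanishes at $s_{\rm obs}$, so the adjustment removes it exactly. Thus
$$
\psi^\circ-\tilde\psi=-T+\gamma^\top(z-z_0).
$$
From $L^\top\Gamma^{-1}=\Delta L^\top$ we obtain
$$
\gamma_0^\top z=U\Delta(h+L^\top\zeta)-b_n,\qquad \gamma_0^\top z_0=-b_n .
$$
This gives (1), with $e=(\gamma-\gamma_0)^\top(z-z_0)$. Finally, $E^*(\gamma_0^\top z)^2\le\frac32|\gamma_0|^2$, and
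$$
\sigma^2=E^*T^2-\gamma^\top E^*zT=1-|\gamma_0|^2+O(\eta_n).
$$
These two facts give (2). ∎

### D. Theorem 3

*Proof.* We have $|E^*T|\le\eta_n$ and $\|E^*TT^\top-I\|\le\eta_n$, while $E^*|T|^4=O_p(1)$ by (5). By uniform integrability, $G$ has mean zero and covariance $I_k$. If $m\to\infty$, apply Chebyshev's inequality conditionally to bounded Lipschitz functions of $T$ and to $|T|^2$. This gives
$$
W_2\Big(\frac1m\sum_i\delta_{T_i},\,G\Big)\to0\quad\text{in probability}. \tag{8}
$$
If $d/m\to0$, Theorems 1(a) and 2 give
$$
\frac1m\sum_i|\tilde\psi-\psi_i^*-T_i+b_n|^2=O_p\Big(\rho_n+d\eta_n^2+\frac dm\Big). \tag{9}
$$
Sufficiency follows from (8) and (9).

Conversely, suppose the output matches. Measures with a bounded number of atoms cannot converge to $G$, so $m\to\infty$. The quantity $\hat\sigma^2=m^{-1}\sum_i|\psi_i^*-\bar\psi^*|^2$ tends to $k$ in probability. Hence $E^*\hat\sigma^2\ge E^*\min(\hat\sigma^2,k)=k-o_p(1)$. Theorem 1(b) and (2) now give
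$$
k-o_p(1)\le(k-\rho_n)\Big\{1-\frac{\min(d+1,m)}{3m}\Big\}.
$$
Since $0\le\rho_n\le k$, this forces $\rho_n\to0$ in probability and $d/m\to0$. By (8) and (9), the mean of $\hat G_n$ is then $-b_n+o_p(1)$. Matching requires this mean to tend to zero, so $b_n\to0$ in probability. ∎

### E. Corollary 1

*Proof.* Here $\Sigma=A(\theta_0)/n$, and the eigenvalues of $A(\theta_0)$ and $\mathcal I/n$ are bounded above and away from zero. Let $\delta$ be the largest value of $|\theta-\theta_0|$ on the support of $r_n$, so that $\delta^2=O_p(pw_n^2/n)$.

Write $\zeta=W+e(\theta)$, where $W=\Sigma^{-1/2}\{S-s(\theta)\}$. On the support of $r_n$,
$$
|e(\theta)|\le C\sqrt n\,\delta^2,\qquad \|{\rm cov}_\theta W-I\|\le C\delta .
$$
Both bounds are $o_p(d^{-1/2})$, because $w_n^4p^2d=o(n)$. Since $E_\theta W=0$, it follows that $\sqrt d\,\eta_n\to0$. Lyapunov's theorem, applied to $UL^\top W$ along arbitrary sequences with $|\theta-\theta_0|\to0$, gives the rest of Condition 2.

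To bound $\kappa_n$, we work on the event where both displayed bounds are at most $d^{-1/2}$. The vector $(\Xi,\zeta)$ is an invertible affine image of $(\theta,S)$, and its covariance tends to the identity in operator norm. It therefore suffices to show that quadratic forms in its centred version have variance at most $C\|B\|_F^2$.

The centred version differs from $(\Xi,W)$ by a vector of norm at most $2$. The resulting change in the quadratic form has $L^2$ norm at most $C\|B\|_F$. So consider the three blocks of a quadratic form in $(\Xi,W)$. The first two satisfy
$$
{\rm var}^*(\Xi^\top B_{11}\Xi)\le2\|B\|_F^2,\qquad E^*(\Xi^\top B_{12}W)^2\le CE^*|B_{12}^\top\Xi|^2\le C\|B\|_F^2 .
$$

For the third, write $W=n^{-1/2}\sum_jW_j$ with independent, identically distributed summands given $\theta$. Diagonalizing $B_{22}$ and using Minkowski's inequality gives $E_\theta(W_1^\top B_{22}W_1)^2\le Cd\|B\|_F^2$. Hence
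$$
{\rm var}_\theta(W^\top B_{22}W)\le\frac{Cd}n\|B\|_F^2+2\,{\rm tr}\{(B_{22}\,{\rm cov}_\theta W)^2\}\le C\|B\|_F^2 .
$$
The conditional mean ${\rm tr}(B_{22}\,{\rm cov}_\theta W)$ differs from ${\rm tr}\,B_{22}$ by at most $\|B\|_F$. Thus $\kappa_n=O_p(1)$.

Finally, $V=w_n^2\mathcal I/n$ is nonrandom, with eigenvalues of order $w_n^2$. Also $\mu=\mathcal I^{1/2}(\check\theta-\tilde\theta)$ satisfies $E_0\mu\mu^\top\preceq Cw_n^2I$. So $E_0\mu^\top\Delta\mu\le Cp$. Since $E_0|\zeta_0|^2=d$, (3) gives $H_n=O_p(d)$. Moreover $\rho_n\asymp w_n^{-2}$ and $E_0|b_n|^2\le Cw_n^{-2}$. Theorem 3 completes the proof. ∎

### F. Theorem 4

*Proof. Reduction to deterministic sequences.* Let $z_n$ be the observed value of $Z_n$. Restrict to data sets on which $|z_n|$ and the two quantities in Condition 4 are bounded by a large constant. These have probability arbitrarily close to one for large $n$.

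A bound or limit that holds along every sequence of such data sets holds uniformly over them. Similarly, suppose that one nonnegative statistic tends to zero along every subsequence of such data sets on which a second one does. Then convergence to zero in probability passes from the second statistic to the first. Otherwise we could select data sets on which the second tends to zero and the first stays bounded away from zero.

We may therefore treat the data as deterministic. The measures $\nu_n$ are bounded on compact sets. Passing to subsequences, we may assume that $z_n\to z_0$, $\lambda_n\to\lambda$ and $\nu_n\to\nu$ vaguely.

Since $K(\lambda_nJt)\le C(1+\lambda_n|t|)^{-q}$, the first bound in Condition 4 lets us pass to the limit in the second. Hence $K(\lambda Jt)\nu(dt)$ is a nonzero finite measure that is not carried by an affine hyperplane.

*A moment bound.* For a simulated pair, let $t=(\theta-\theta_0)/\ell_n$, $z=a_n\{S-s(\theta)\}$ and
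$$
v=\frac{S-s_{\rm obs}}{\varepsilon_n}=\frac{s(\theta)-s(\theta_0)+(z-z_n)/a_n}{\varepsilon_n}.
$$
Condition 3(i) implies
$$
1+\lambda_n|t|\le C(1+|v|)(1+|z|), \tag{10}
$$
which is trivial when $\varepsilon_n=\infty$. Thus $K(v)\le C(1+|z|)^q(1+\lambda_n|t|)^{-q}$. The unnormalized accepted measure $Q_n(dt,dz)=\nu_n(dt)\,{\rm pr}_\theta(Z_n\in dz)\,K(v)$ therefore satisfies
$$
\sup_n\int(1+|t|^2+|z|)^4\,dQ_n<\infty. \tag{11}
$$

*Part (a).* Here $v\to\lambda Jt$ locally uniformly in $(t,z)$. By Condition 3(iii) and (11), $Q_n$ converges weakly to the product of $K(\lambda Jt)\nu(dt)$ and the law of $Z$. Further, $a_n^2\Sigma\to A$ and
$$
\zeta=(a_n^2\Sigma)^{-1/2}\{z-E_0Z_n+O(a_n\ell_n^2|t|^2)\}.
$$
So under ${\rm pr}^*$ the pair $(t,\zeta)$ has bounded fourth moments. It converges, with its first two moments, to a product law with nonsingular covariance, whose second factor is the law of $A^{-1/2}(Z-EZ)$.

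Since $(t,\zeta)$ is an invertible affine image of $(\theta,S)$, $\kappa_n$ is bounded. The product form gives $\eta_n\to0$. Condition 2 holds with $G$ the law of
$$
(J^\top A^{-1}J)^{-1/2}J^\top A^{-1}(Z-EZ).
$$

Next, $h=\ell_n\mathcal I^{1/2}t-L^\top\zeta_0$. The eigenvalues of $V$ are therefore of exact order $a_n^2\ell_n^2$, and $|\mu|=O(1+a_n\ell_n)$. Hence
$$
\mu^\top\Delta\mu=O(1),\qquad \|V^{-1}\|=O(a_n^{-2}\ell_n^{-2}),\qquad \rho_n\asymp\frac1{1+a_n^2\ell_n^2},\qquad |b_n|^2\le\rho_n\,\mu^\top\Delta\mu . \tag{12}
$$
By (3), $H_n$ is bounded. Theorem 3 now gives (a).

*Part (b).* Now $\lambda>0$. We claim that $(t,v)$ has bounded fourth moments under ${\rm pr}^*$ and converges to the law proportional to
$$
\nu(dt)\,f(z_0+cv-Jt)\,K(v)\,dv. \tag{13}
$$

If $c>0$, then $v\to(z-z_0+Jt)/c$ locally uniformly and $|v|\le C(1+|t|^2+|z|)$. The claim follows from Condition 3(iii) and (11).

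If $c=0$, the law of $(t,v)$ is proportional to $\nu_n(dt)f_{n,\theta}(z)K(v)\,dv$, where
$$
z=z_n+a_n\varepsilon_nv-a_n\{s(\theta)-s(\theta_0)\}\to z_0-Jt
$$
locally uniformly. By (10), $f_{n,\theta}(z)\le C(1+|v|)^q(1+\lambda_n|t|)^{-q}$. This bound, the decay of $K$ and Condition 4 give the fourth moments and tightness. The claim follows again.

Under (13), $t$ is not carried by a hyperplane and $v$ has a conditional density given $t$. The covariance of $(t,v)$ is thus nonsingular, so $\kappa_n$ and $H_n$ are bounded. By Theorem 1(a) and the law of large numbers, $\hat G_n$ is within $o_p(1)$ in $W_2$ of the law of $\tilde\psi-\psi^\circ$.

In the coordinate $t$, the ideal draw converges in $W_2$ to $t^\circ=t-\beta v$, where $\beta$ is the regression slope under (13). The normal density proportional to $t\mapsto f(z_0-Jt)$ has mean $\lim a_n(\tilde\theta-\theta_0)$ and covariance $(J^\top A^{-1}J)^{-1}$. Hence matching along the subsequence is equivalent to
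$$
t^\circ\ \text{ has density proportional to }\ f(z_0-Jt). \tag{14}
$$
Local flatness along the subsequence is equivalent to $\nu$ being a multiple of Lebesgue measure.

Suppose $\nu$ is such a multiple. Given $v$, $t$ is then normal, with constant covariance and a mean affine in $v$. The regression removes the dependence on $v$ exactly, and (14) holds.

Conversely, assume (14). If $c=0$, then $t$ and $v$ are independent, so $\beta=0$ and $t^\circ=t$. Comparing (13) with (14) shows that $\nu$ is a multiple of Lebesgue measure. The identity $t^\circ=t$ also proves the assertion about unadjusted draws.

If $K$ is Gaussian, then under (13) we have $v=a+Nt+\epsilon$. Here $a$ and $N$ are constant, and $\epsilon$ is independent of $t$ and normal with nonsingular covariance $\Omega$. Thus
$$
t^\circ=(I-\beta N)t-\beta(a+\epsilon),\qquad I-\beta N=\{I+{\rm cov}(t)N^\top\Omega^{-1}N\}^{-1}.
$$
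Cramér's theorem [5] states that if a sum of two independent real random variables is normal, then each is normal or constant. Applied to every linear functional of $t^\circ$, it shows that $(I-\beta N)t$, and hence $t$, is normal.

So $\nu$ has a continuous density $\nu'$, and $(t,v)$ is jointly normal. The law of $t^\circ$ is then the conditional law of $t$ given $v=0$, whose density is proportional to $\nu'(t)f(z_0-Jt)$. By (14), $\nu'$ is constant. ∎

### G. Theorem 5

*Proof.* The construction is equivariant under affine changes of $\theta$, so we work in the coordinate $h$. Here $U=I$ and $T=L^\top\zeta$. Put $R=I-\Delta=V\Delta$. Theorem 1(a) and (1) give
$$
h_i^*=\Delta h_i-RT_i+e_i,\qquad \frac1m\sum_i|e_i|^2=o_p(1). \tag{15}
$$

The vector $(V^{-1/2}(h-\mu),T)$ has fixed dimension and fourth moments that are $O_p(1)$. Its covariance tends to the identity, and hence so does its sample covariance. Since $\Delta V^{1/2}$ and $R$ have norm at most one,
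$$
V^{1/2}\hat V^{-1}V^{1/2}=I+o_p(1),\qquad \hat\Omega=\Delta V\Delta+R^2+o_p(1)=R+o_p(1).
$$
Using $\Delta=RV^{-1}$ and $\|V^{-1}\|=O_p(1)$, we find
$$
(\hat R-R)V^{1/2}=RV^{-1/2}-\hat\Omega V^{-1/2}(V^{1/2}\hat V^{-1}V^{1/2})=o_p(1).
$$
In particular $\hat R-R=o_p(1)$. As $R^{-1}=I+V^{-1}=O_p(1)$, the inverse $\hat R^{-1}$ exists with probability tending to one and is $O_p(1)$.

By (15), $h_i-h_i^*=R(h_i+T_i)-e_i$. Therefore
$$
h_i^{**}=h_i-\hat R^{-1}(h_i-h_i^*)=-T_i+\hat R^{-1}\{(\hat R-R)V^{1/2}\}\,V^{-1/2}(h_i+T_i)+\hat R^{-1}e_i .
$$
The vectors $V^{-1/2}(h_i+T_i)$ have mean square $O_p(1)$, because
$$
E^*|V^{-1/2}h|^2\le p+\|R^{-1}\|\,\mu^\top\Delta\mu .
$$
Hence $m^{-1}\sum_i|h_i^{**}+T_i|^2=o_p(1)$, and (8) gives matching. The last assertion of the theorem follows from (12). ∎
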